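# Optimal Tests of Relative Dependency in Markov Chains and Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A relative dependency test decides on which of two target variables a source variable depends more strongly. The standard approach estimates a dependence measure for each target and takes the difference. We study the case where the three variables form a Markov chain, so that all measures obeying the data processing inequality give the same ordering. For alphabets of size $k$ and a gap $\varepsilon$ in mutual information, we prove that the sample complexity is
$$\min\{k^{4/3}\varepsilon^{-4/3},\;k^{3/2}\varepsilon^{-1}\}$$
up to logarithmic factors. At a constant gap this is $k^{4/3}$, whereas testing conditional independence takes $k^{7/4}$ samples and estimating a single mutual information takes $k^2/\log k$. Our test runs in near-linear time. No comparison of two pairwise statistics can match it: every such comparison needs $k^{3/2}$ samples, up to logarithms. As an application, we determine the sample complexity of learning the structure of a tree graphical model over a large alphabet, again up to logarithms. The Chow–Liu algorithm is polynomially suboptimal for this task, whichever pairwise statistics serve as its edge weights.

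## 1 Introduction

This article takes up the relative dependency problem of Bounliphone et al. (2015, 2016). We treat two related problems with one tool, a family of correlated $U$-statistics.

The first problem (the *relative dependency* test) is to decide whether a source $x$ depends more on a target $y$ or on a target $z$. Bounliphone et al. use the difference of two estimates of the Hilbert–Schmidt Independence Criterion (HSIC). Their hypothesis depends on the kernels, and rescaling one kernel can reverse it. The ambiguity disappears when $x-y-z$ is a Markov chain, since $z$ is then a noisy version of $y$. Deciding which target is in the middle of a chain is a basic step in separating direct from indirect dependencies (Margolin et al., 2006).

Two routes to this decision are known for alphabets of size $k$. The first is to estimate both mutual informations. This is as hard as estimating an entropy on $k^2$ symbols, which takes $k^2/\log k$ samples (Valiant and Valiant, 2011; Wu and Yang, 2016). The second is to test conditional independence, which takes $k^{7/4}$ samples at constant separation (Canonne et al., 2018; see Seyfried et al., 2025, for separation in mutual information). We show that the optimal exponent is $4/3$.

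| Task, at constant accuracy or gap | Samples, up to logarithms | Source |
|---|---|---|
| Estimate one mutual information | $k^2$ | known |
| Test conditional independence against all alternatives | $k^{7/4}$ | known |
| Order a chain by comparing two pairwise statistics | at least $k^{3/2}$ | Theorem 7 |
| Order a chain, or recover a tree | $k^{4/3}$ | Theorems 5, 6 and 9 |

The second problem (*tree structure learning*) is to find the graph of a tree-structured distribution on $N$ variables. The classical method of Chow and Liu (1968) computes a maximum spanning tree of estimated mutual informations. Bhattacharyya et al. (2021) prove that it finds a structure with Kullback–Leibler loss $\varepsilon$ from $\tilde O(k^3N/\varepsilon)$ samples. Jiao et al. (2016) adapt it to large alphabets by using minimax estimators of mutual information. Other methods reduce the problem to conditional independence tests (Wang et al., 2024; Gao et al., 2025). We give upper and lower bounds that match in $k$, $N$ and $\varepsilon$ up to logarithms. At a constant gap, the tree can be recovered from far fewer observations than one pairwise table has entries.

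The main difficulty is bias. At these sample sizes, the bias of a dependence estimate can far exceed the signal. Kong (2026) studies related obstructions to finite-sample measures that obey data processing. Our statistic first uses both targets to decide which observations to keep. Its conditional mean then has the correct sign at every sample size.

Several ingredients are borrowed. The statistic uses rarefaction (Hurlbert, 1971) and graph cores (Seidman, 1983), and coincidence counts were used for sparse testing by Paninski (2008). Theorem 6 adapts the heavy and light construction for closeness testing (Chan et al., 2014; Diakonikolas and Kane, 2016). Theorem 7 uses moment matching as in Wu and Yang (2016).

Section 2 states the two problems. Section 3 constructs the test, proves its optimality, and compares it with pairwise methods. Section 4 treats more than three variables, and Section 5 discusses the scope of the results. Detailed derivations are in the appendices.

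## 2 Motivation and Background Material

Let $x$ take at most $d$ values, and let $y$ and $z$ each take at most $k$ values, with $d,k\ge2$. We observe $m$ i.i.d. triples $(x_i,y_i,z_i)$ and denote the three columns of the sample by $X_m,Y_m,Z_m$. The notation $x-y-z$ means that $x$ and $z$ are conditionally independent given $y$. The marginal distributions are unknown and arbitrary.

**Problem 1 (Relative dependency test).** Is the chain $x-y-z$, or is it $x-z-y$?

**Problem 2 (Tree structure learning).** Given samples from a distribution that factorizes over an unknown tree, what is the tree?

Throughout, $c$ and $C$ denote positive absolute constants, and $0<\varepsilon\le1$.

### 2.1 Mutual Information in Chains and Trees

If $x-y-z$, the chain rule gives
$$I(x;y)-I(x;z)=I(x;y\mid z)\ge0. \tag{1}$$
We call this quantity the *gap*.

Let $\mathbb P$ factorize over a tree $T$. For another tree $T'$, let $\Delta(T')$ be the minimum of $\mathrm{KL}(\mathbb P\|\mathbb Q)$ over all $\mathbb Q$ that factorize over $T'$. Chow and Liu (1968) showed that
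$$\Delta(T')=\sum_{uv\in T}I(u;v)-\sum_{uv\in T'}I(u;v). \tag{2}$$

### 2.2 Rarefaction and Cores

**Definition 1.** Let $B\subseteq\{1,\dots,m\}$ have $n\ge s$ elements, and let $n_a$ be the number of $i\in B$ with $x_i=a$. The *rarefied count* of $B$ is
$$R_s(B)=\frac ns\binom ns^{-1}\sum_{F\subseteq B,\ |F|=s}\#\{x_i:i\in F\}=\frac ns\sum_a\left[1-\binom{n-n_a}{s}\Big/\binom ns\right].$$

Up to the factor $n/s$, this is the $U$-statistic of order $s$ whose kernel counts distinct values.

A set of indices is partitioned into *$y$-classes* by the value of $y_i$, and into *$z$-classes* by the value of $z_i$. Classes are nonempty by convention.

**Definition 2.** The *$s$-core* $C_s$ is the largest subset of $\{1,\dots,m\}$ all of whose $y$-classes and $z$-classes have at least $s$ elements.

The defining property is preserved by unions, so $C_s$ exists, and the cores decrease with $s$. One finds $C_s$ by repeatedly deleting a class with fewer than $s$ elements. Each of the at most $2k$ target values is deleted at most once, so
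$$m-|C_s|\le2k(s-1). \tag{3}$$

### 2.3 Statistical Hypothesis Testing

For Problem 1 we test
$$\mathcal H_0:\ x-z-y\qquad\text{against}\qquad\mathcal H_1:\ x-y-z\ \text{ and }\ I(x;y)-I(x;z)\ge\varepsilon.$$
The rate that governs both problems is
$$M(d,k,\varepsilon)=\min\left\{\frac{(dk)^{2/3}}{\varepsilon^{4/3}},\ \frac{(dk)^{3/4}}{\varepsilon}\right\}.$$
The *mirror image* of a distribution, or of a prior on distributions, is obtained by exchanging $y$ and $z$.

## 3 A relative test of dependency

We first derive the moments of our statistic and use them to construct a test. We then prove that its sample size is optimal up to logarithms, and that pairwise methods need polynomially more.

### 3.1 Moments of the statistic and test

Let $J=\lfloor\log_2m\rfloor$, and let $s$ range over $2,4,\dots,2^J$. Write $\mathcal Y_s$ and $\mathcal Z_s$ for the $y$-classes and $z$-classes of $C_s$. The statistic is
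$$U=\sum_sU_s,\qquad U_s=\sum_{B\in\mathcal Z_s}R_s(B)-\sum_{B\in\mathcal Y_s}R_s(B).$$
It is large when the source is more diverse within $z$-classes than within $y$-classes. It changes sign when $y$ and $z$ are exchanged.

The ratio of binomial coefficients in Definition 1 equals $\prod_{j=0}^{n_a-1}(n-s-j)_+/(n-j)$. After sorting the sample, each $U_s$ therefore takes $O(m)$ operations, and $U$ takes $O(m\log m)$.

Suppose that $x-y-z$. Conditionally on $(Y_m,Z_m)$, the cores are fixed and the $x_i$ are independent with laws $p_i=\mathbb P(x=\cdot\mid y=y_i)$. Let $\bar p_B$ be the average of the $p_i$ over $i\in B$. Put $f_s(u)=(1-u)^s/s$, and define
$$G_s=\sum_{B\in\mathcal Z_s}\sum_{i\in B}\sum_a\big[f_s(p_i(a))-f_s(\bar p_B(a))\big],\qquad G=\sum_sG_s.$$
Each $G_s$ is nonnegative because $f_s$ is convex.

**Theorem 3 (Conditional moments).** Let $V=\min\{m,24dk\}$. If $x-y-z$, then
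$$\mathbb E[U\mid Y_m,Z_m]\ge G,\qquad\operatorname{Var}(U\mid Y_m,Z_m)\le J^2V+6JG.$$

*Proof.* All expectations are conditional on $(Y_m,Z_m)$. For a class $B$ of size $n$,
$$\mathbb ER_s(B)=\frac ns\sum_a\Big[1-\binom ns^{-1}\sum_{F\subseteq B,\,|F|=s}\ \prod_{i\in F}(1-p_i(a))\Big].$$
By Maclaurin's inequality, the average of the products is at most $(1-\bar p_B(a))^s$. Hence
$$\mathbb ER_s(B)\ge\sum_{i\in B}\sum_a\big[1/s-f_s(\bar p_B(a))\big].$$
In a $y$-class all the $p_i$ coincide, so equality holds with $\bar p_B=p_i$. The two families of classes partition the same set $C_s$. Subtracting gives $\mathbb EU_s\ge G_s$.

Appendix A proves that $\operatorname{Var}U_s\le V+6G_s$. The variance bound follows from $\operatorname{Var}U\le J\sum_s\operatorname{Var}U_s$. ∎

To relate $G$ to the gap, let $v$ be the random unit vector with coordinates $\sqrt{\mathbb P(x=a\mid y)}$, and set
$$\eta=\mathbb E\,\big\|v-\mathbb E[v\mid z]\big\|^2.$$
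The following lemma is proved in Appendix B.

**Lemma 4 (Size of the signal).** Under $\mathcal H_1$ we have $\eta\ge\varepsilon/(4+4\log(4d/\varepsilon))$. If also $m\eta\ge100k$, then with probability at least $0.9$,
$$G\ge\frac{(m\eta)^2}{240\,(m\eta+16dkJ)}.$$

**Theorem 5 (Level and power).** Let $L=\log(dk/\varepsilon)$, and reject $\mathcal H_0$ when $U>t:=100J\sqrt V$. The Type I error is below $0.02$ for every $m\ge2$. The Type II error is below $1/4$ whenever
$$m\ge CL^3\big(M(d,k,\varepsilon)+k/\varepsilon\big). \tag{4}$$
For $\delta\le1/3$, a majority vote over $O(\log(1/\delta))$ independent batches makes both errors at most $\delta$.

*Proof.* Under $\mathcal H_0$, Theorem 3 applies to $-U$ with some $G'\ge0$ in place of $G$. By Chebyshev's inequality,
$$\mathbb P(U>t\mid Y_m,Z_m)\le\frac{J^2V+6JG'}{(t+G')^2}\le\frac{J^2V}{t^2}+\frac{3J}{2t}<0.02.$$
Under $\mathcal H_1$, on the event $G\ge2t$,
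$$\mathbb P(U\le t\mid Y_m,Z_m)\le\frac{J^2V+6JG}{(G/2)^2}\le\frac{J^2V}{t^2}+\frac{12J}t<0.13.$$

It remains to show that $G\ge2t$ with probability at least $0.9$. Lemma 4 gives $\eta\ge c\varepsilon/L$, so (4) implies $m\eta\ge100k$. By the second part of the lemma, it suffices to have
$$(m\eta)^2\ge C_1J^2dk\sqrt V \tag{5}$$
for a large constant $C_1$. Indeed, (5) also gives $(m\eta)^2\ge C_1J^2V/24$, which handles the other term in the denominator.

If $M=(dk)^{2/3}\varepsilon^{-4/3}$, we use $V\le m$, and (5) holds once $m/J^{4/3}\ge C_2L^{4/3}M$. If $M=(dk)^{3/4}/\varepsilon$, we use $V\le24dk$, and (5) holds once $m/J\ge C_2LM$. Since $\log M\le2L$, both conditions follow from (4) when $C$ is large. The last assertion follows from Hoeffding's inequality. ∎

When $d\ge\sqrt k$, the term $k/\varepsilon$ is at most $M(d,k,\varepsilon)$ and can be dropped. This includes the case of equal alphabets.

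### 3.2 The sample size is optimal

**Theorem 6 (Lower bound).** There are absolute constants $c,\varepsilon_0,k_0>0$ with the following property. Let $d,k\ge k_0$, $\varepsilon\le\varepsilon_0$ and $m\le cM(d,k,\varepsilon)$. Then there is a prior on chains $x-y-z$ satisfying
$$I(x;y\mid z)\ge\varepsilon,\qquad I(y;z\mid x)\ge\varepsilon, \tag{6}$$
such that the laws of the sample under the prior and under its mirror image are within $0.1$ in total variation. In particular, every test has worst-case error probability at least $0.45$.

*Proof.* Call the pairs $(a,w)$ with $1\le a\le\lfloor d/2\rfloor$ and $1\le w\le\lfloor k/4\rfloor$ *cells*. Let $Q$ be a joint law of a cell and a label $\omega\in\{\pm1\}$. Draw $(a,w,\omega)\sim Q$ and independent fair signs $\sigma,\tau,\xi$, and set
$$x=(a,\sigma),\qquad y=(w,\tau,\sigma\omega),\qquad z=(w,\tau,\xi).$$
Then $x-y-z$, and
$$I(y;z\mid x)\ge\log2,\qquad I(x;y\mid z)=\log2-H(\omega\mid a,w).$$
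If the label is fair in every cell, the law of $(x,y,z)$ equals its mirror image.

We obtain $Q$ by normalizing random intensities. One fixed cell has intensity $200m$ and a fair label. Let $K\asymp dk$ be the number of other cells, and put
$$\rho=\min\{1/2,m/K\},\qquad\lambda=2000\,\varepsilon m/K.$$
Independently, each of these cells is *heavy* with probability $\rho$ and *light* otherwise. Heavy cells have intensity $1$ and fair labels. Light cells have intensity $\lambda$. Under the prior $\Pi_0$, their labels are fair. Under the prior $\Pi_1$, each light cell has a constant label chosen by an independent fair coin.

Take $\varepsilon_0=1/2000$, and take $k_0$ so large that $K\ge400$. By the Markov and Chebyshev inequalities, with probability at least $0.98$ there are at most $100m$ heavy cells and at least $K/4$ light cells. The light cells then have total probability at least $500\varepsilon/301$, so (6) holds under $\Pi_1$.

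Consider Poisson sampling with these intensities. After averaging over either prior, the cells are independent. Each yields a pair of label counts $(n_+,n_-)$. Write $j=n_++n_-$. The two laws of this pair agree on outcomes with $j\le1$. For a given $j\ge2$, their absolute differences sum to at most $2\lambda^j/j!$. Every outcome with total $j$ has probability at least $\rho e^{-1}2^{-j}/j!$, because the cell may be heavy.

For small $c$ we have $\lambda\le1$, so the $\chi^2$-divergence in one cell is at most
$$\frac{4e}\rho\sum_{j\ge2}\frac{(2\lambda^2)^j}{j!}\le\frac{50\lambda^4}\rho.$$
Moreover,
$$\frac{K\lambda^4}\rho\le C\max\left\{\frac{\varepsilon^4m^4}{K^3},\frac{\varepsilon^4m^3}{K^2}\right\}\le C'c^3.$$
Since $1+\chi^2$ is multiplicative over independent cells, the two laws of all the counts are within $0.01$ in total variation when $c$ is small.

Given $Q$ and the total count, the Poisson points in random order are i.i.d. from $Q$. There are at least $m$ of them except with probability $0.006$. The laws of $m$ observations under $\Pi_0$ and $\Pi_1$ are therefore within $0.022$. The first is mirror invariant, so the second is within $0.044$ of its mirror image. Conditioning $\Pi_1$ on (6) increases this distance by at most $0.04$. ∎

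### 3.3 The joint test is more powerful than pairwise comparisons

Bounliphone et al. (2016) prove that computing both HSIC statistics on one sample is more efficient than computing them on separate samples. In our setting, the benefit of a joint sample is a power of $k$. To obtain the optimal rate, a test must also do more than subtract two pairwise statistics.

**Theorem 7.** Let $d=k\to\infty$, $\varepsilon=1/40$ and $m\le ck^{3/2}/\log^{10}k$. There is a prior on chains $x-y-z$ satisfying (6) for which the following holds. The rejection probabilities under the prior and under its mirror image differ by $o(1)$, uniformly over

1. all tests based on $m$ pairs from $\mathbb P_{xy}$ and $m$ independent pairs from $\mathbb P_{xz}$;
2. all tests on a joint sample that reject when $S_1(X_m,Y_m)>S_2(X_m,Z_m)$, for arbitrary real statistics $S_1,S_2$.

If $S_1=S_2$ in the second case, the rejection probability is at most $1/2+o(1)$.

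The proof is in Appendix C. The last assertion also bounds the power of any test that rejects only when the difference is positive. One example is the studentized relative HSIC test at level below $1/2$, with a common kernel for both targets. All these methods need $k^{1/6-o(1)}$ times as many observations as the test of Theorem 5.

## 4 Generalizing to more than three variables

The chain assumption holds automatically in the comparisons needed for feature selection and for tree learning.

**Corollary 8 (Feature selection).** Consider $N$ targets with at most $k$ values each. Suppose that an unknown one, $y^*$, satisfies $x-y^*-y'$ for every other target $y'$. Then the sample size (4), multiplied by $O(\log(N/\delta))$, suffices to find $\hat y$ with $I(x;\hat y)>I(x;y^*)-\varepsilon$ with probability at least $1-\delta$.

*Proof.* Test every ordered pair of targets with error probability $\delta/N^2$. Return a target that causes no rejection when placed in the role of $z$. With probability at least $1-\delta$, the target $y^*$ qualifies, and its comparisons eliminate every target with gap at least $\varepsilon$. ∎

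**Theorem 9 (Tree structure learning).** Let $\mathbb P$ factorize over a tree $T$ on $N\ge3$ variables with at most $k$ values each, and let $\delta\le1/3$.

(a) Suppose that $\Delta(T')\ge\varepsilon$ for every tree $T'\ne T$. Then $T$ can be recovered with probability at least $1-\delta$, in time $O(N^3m\log m)$, from
$$m=O\big(M(k,k,\varepsilon)\log^3(k/\varepsilon)\log(N/\delta)\big)$$
observations.

(b) With no separation assumption, a tree $\hat T$ satisfying $\Delta(\hat T)\le\varepsilon$ can be found with probability at least $1-\delta$ from
$$m=O\big(M(k,k,\varepsilon/N)\log^3(kN/\varepsilon)\log(N/\delta)\big)$$
observations.

(c) Let $k\ge k_0$ and $\varepsilon\le\varepsilon_0/10$. Success with probability $2/3$ requires $cM(k,k,\varepsilon)$ observations in (a), already for $N=3$. In (b), it requires $cM(k,k,\varepsilon/N)$ observations for every $N\ge3$.

*Proof.* Run the test of Theorem 5 on every ordered triple, with gap parameter $\varepsilon'$ and error probability $\delta/N^3$. Say that $w$ is *excluded* for the pair $\{u,v\}$ if the test rejects for $(x,y,z)=(u,v,w)$ or for $(x,y,z)=(v,u,w)$. Both tests have the null hypothesis $u-w-v$. With probability at least $1-\delta$, the following statements hold.

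- If $w$ is an interior vertex of the path from $u$ to $v$ in $T$, then $w$ is not excluded, because both null hypotheses are true.
- If $uv$ is an edge of $T$ and $I(u;v\mid w)\ge\varepsilon'$, then $w$ is excluded. Indeed, $w$ lies on one side of the edge, so either $u-v-w$ or $v-u-w$. One of the two alternatives is therefore true.

*Part (a).* Take $\varepsilon'=\varepsilon$. Let $uv$ be an edge, and let $w\ne v$ lie on the side of $v$. Replacing $uv$ by $uw$ gives another tree, whose loss is $I(u;v\mid w)$ by (1) and (2). Hence $I(u;v\mid w)\ge\varepsilon$, and the same holds for $w$ on the side of $u$. The edges of $T$ are thus exactly the pairs for which every other vertex is excluded. This is the edge rule of the PC-type algorithm of Wang et al. (2024).

*Part (b).* Take $\varepsilon'=\varepsilon/(2N)$. Return any tree $\hat T$ in which no interior vertex of a path is excluded for the endpoints of that path. Such a tree exists, since $T$ is one.

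Fix an edge $uv$ of $T$. We claim that all vertices $w,w'$ satisfy
$$I(w;w')\ge I(u;v)-I(u;v\mid w)-I(u;v\mid w'). \tag{7}$$
By symmetry, assume that $w$ is on the side of $u$, possibly equal to $u$. Then $I(w;v\mid u,w')=0$, and so
$$I(u;v)-I(u;v\mid w)=I(w;v)\le I(w;w')+I(w;v\mid w')\le I(w;w')+I(u;v\mid w').$$
This proves (7).

Every vertex $w$ on the path from $u$ to $v$ in $\hat T$ has $I(u;v\mid w)<\varepsilon'$. By (7), every edge on that path has mutual information at least $I(u;v)-2\varepsilon'$. Any $j$ edges of $T$ form a forest, so the paths joining their endpoints in $\hat T$ contain at least $j$ edges in total. Hall's theorem gives a bijection that sends each edge of $T$ to an edge on its path in $\hat T$. By (2), $\Delta(\hat T)\le2\varepsilon'(N-1)\le\varepsilon$.

*Part (c).* On three variables, the two wrong trees have losses $I(x;y\mid z)$ and $I(y;z\mid x)$. The first bound therefore follows from Theorem 6.

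For the second, take $r=\lfloor N/3\rfloor$ independent triples and make the remaining variables constant. Draw each triple from the prior of Theorem 6 with gap $10\varepsilon/r$, and mirror it with probability $1/2$. Edges between different triples have zero mutual information. By (2), a tree loses at least $10\varepsilon/r$ for each triple whose two true edges it does not both contain.

A successful learner therefore yields guesses of the $r$ orientations whose expected fraction of errors is at most $\frac13+\frac23\cdot\frac1{10}=0.4$. The other triples carry no information about a given orientation. By Theorem 6, the expected fraction is at least $0.45$ when $m\le cM(k,k,10\varepsilon/r)$. ∎

**Corollary 10 (Chow–Liu is suboptimal).** Consider any algorithm that weights each pair of variables by a statistic of that pair's observations and returns a maximum spanning tree, breaking ties in a fixed order. For $N=3$ and $\varepsilon=1/40$, it needs $\Omega(k^{3/2}/\log^{10}k)$ observations to succeed with probability $2/3$ in Theorem 9(a).

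*Proof.* To return the chain $x-y-z$, the algorithm must rank $xy$ above $xz$. To return its mirror image, it must rank them the other way. This ranking event, or its complement, has the second form in Theorem 7. Below the stated sample size, the two success probabilities therefore sum to at most $1+o(1)$. ∎

## 5 Discussion

Under $\mathcal H_0$, the source values are exchangeable within $z$-classes. Permuting them gives a finite-sample valid $p$-value for $U$ with no knowledge of the alphabets. Some restriction is needed for power, however. Letting $k\to\infty$ in Theorem 6 shows that no sample size suffices uniformly over infinite alphabets.

The results have the following limits.

- The bounds match up to logarithms, and for Problem 1 we prove this only when $d\ge\sqrt k$.
- The power guarantee uses the chain structure. It does not cover arbitrary joint laws with $I(x;y)>I(x;z)$.
- Theorem 9 assumes that all vertices are observed, so it does not cover latent trees such as language phylogenies.
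- The tree in Theorem 9(b) is found by exhaustive search. We do not give a polynomial-time algorithm with that sample size.
- The best exponent for the pairwise methods of Theorem 7 lies between $3/2$ and $2$, and we leave its value open.

## 6 Conclusion

Ordering two dependencies along a Markov chain takes polynomially fewer observations than estimating them, or than testing conditional independence against all alternatives. For equal alphabets, rarefied counts on the cores of the joint sample attain the optimal rate up to logarithms, in near-linear time. The same test determines the sample complexity of learning tree structure. No comparison of two pairwise dependence statistics attains this rate.

## Appendix A. Detailed Derivation of the Variance

Fix $s$ and condition on $(Y_m,Z_m)$. Let $\gamma(u)=(1-u)^{s-1}=-f_s'(u)$. This function is convex and decreasing, with values in $[0,1]$. For $u<u'$, its slope on $[u,u']$ is no steeper than its slope on $[0,u']$. Hence
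$$|\gamma(u)-\gamma(u')|\le\frac{|u-u'|}{\max(u,u')}. \tag{8}$$

Let $i$ belong to a class $B$ of size $n$. A set $F\ni i$ has one more distinct value than $F\setminus\{i\}$ exactly when $x_i$ does not occur in $F\setminus\{i\}$. Thus $R_s(B)$ equals a term that does not involve $x_i$, plus
$$g_{B,i}=g(n_{x_i}),\qquad\text{where}\quad g(q)=\binom{n-q}{s-1}\Big/\binom{n-1}{s-1}\in[0,1].$$
Let $B(i)$ and $B'(i)$ be the $z$-class and the $y$-class of $i$ in $C_s$. The Efron–Stein inequality gives
$$\operatorname{Var}U_s\le\sum_{i\in C_s}\mathbb E\big(g_{B(i),i}-g_{B'(i),i}\big)^2\le m.$$
For a second bound, recall that $\bar p_{B'(i)}=p_i$ and split each difference into three terms:
$$\operatorname{Var}U_s\le3\sum_B\sum_{i\in B}\mathbb E\big(g_{B,i}-\gamma(\bar p_B(x_i))\big)^2+3\sum_{i\in C_s}\mathbb E\big(\gamma(\bar p_{B(i)}(x_i))-\gamma(p_i(x_i))\big)^2. \tag{9}$$
Here $B$ runs through $\mathcal Y_s$ and through $\mathcal Z_s$.

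### A.1 Fluctuations within a class

For one class, the inner sum in the first term of (9) equals
$$\sum_a\mathbb E\Big[n_a\big(g(n_a)-\gamma(\bar p_B(a))\big)^2\Big],$$
where terms with $n_a=0$ are zero. Put $r=s-1$. For $1\le q\le n$,
$$g(q)=\prod_{j=0}^{r-1}\Big(1-\frac{q-1}{n-1-j}\Big)_+,\qquad\text{so}\qquad\gamma\Big(\min\Big\{1,\frac q{n-r}\Big\}\Big)\le g(q)\le\gamma\Big(\frac{q-1}n\Big).$$
By (8), the upper bound exceeds $\gamma(q/n)$ by at most $1/q$. The lower bound falls short of $\gamma(q/n)$ by at most $r/n$, again by (8), and also by at most $\gamma(q/n)\le e^{-rq/n}$. The square of this shortfall is thus at most $(r/n)e^{-rq/n}\le1/q$. It follows that
$$q\big(g(q)-\gamma(q/n)\big)^2\le1.$$

Next let $\lambda=n\bar p_B(a)=\mathbb En_a$, which we may assume positive. By (8),
$$n_a\big(\gamma(n_a/n)-\gamma(\lambda/n)\big)^2\le(n_a-\lambda)^2/\lambda.$$
The right side has expectation at most $1$, since $n_a$ is a sum of independent Bernoulli variables. Each pair of a class and a symbol therefore contributes at most $2+2=4$. There are at most $2dk$ such pairs, so the first term of (9) is at most $24dk$.

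### A.2 Differences between the classes

Let $D(u,u')=f_s(u)-f_s(u')-f_s'(u')(u-u')$ and $\kappa=|\gamma(u)-\gamma(u')|$. We claim that
$$u\kappa^2\le2D(u,u'). \tag{10}$$
If $u>u'$, convexity of $\gamma$ and (8) give
$$D(u,u')=\int_{u'}^u(\gamma(u')-\gamma(w))\,dw\ge\frac{\kappa(u-u')}2\ge\frac{u\kappa^2}2.$$
If $0<u<u'$, then (8) gives $u\kappa\le u'-u$ and
$$D(u,u')=\int_u^{u'}(\gamma(w)-\gamma(u'))\,dw\ge\int_u^{u'}\Big(\kappa-\frac{w-u}u\Big)_+dw=\frac{u\kappa^2}2.$$
The remaining cases are trivial.

Since $x_i\sim p_i$, (10) bounds the second term of (9) by
$$6\sum_{i\in C_s}\sum_aD\big(p_i(a),\bar p_{B(i)}(a)\big)=6G_s.$$
The equality holds because the linear terms cancel within each class. Hence $\operatorname{Var}U_s\le\min\{m,24dk+6G_s\}\le V+6G_s$. ∎

## Appendix B. Proof of Lemma 4

### B.1 From the gap to $\eta$

Let $\varphi(u,w)=u\log(u/w)-u+w$ and $\mu_z=\mathbb E[v\mid z]$. For a random $u\in[0,1]$, the function $w\mapsto\mathbb E\varphi(u,w)$ is minimized at $w=\mathbb Eu$. Under $x-y-z$ we have $\mathbb E[v(a)^2\mid z]=\mathbb P(x=a\mid z)$. Consequently, for any positive numbers $w_z(a)$,
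$$I(x;y\mid z)\le\sum_a\mathbb E\,\varphi\big(v(a)^2,w_z(a)\big).$$

Write $\varphi(u,w)=w\,\psi(\sqrt{u/w})$, where $\psi(r)=2r^2\log r-r^2+1$. Since $\psi(1)=\psi'(1)=0$ and $\psi''(r)=4+4\log r$, Taylor's theorem gives
$$\varphi(u,w)\le\big(2+\log_+(u/w)\big)(\sqrt u-\sqrt w)^2.$$
The gap is positive, so $0<\eta\le1$. Choose $\sqrt{w_z(a)}=\mu_z(a)+\sqrt{\eta/d}$. Then $w_z(a)\ge\eta/d$ and $\sum_a\mathbb E(v(a)-\sqrt{w_z(a)})^2=2\eta$, which gives
$$\varepsilon\le2\eta\big(2+\log(d/\eta)\big).$$
The right side is at most $4\sqrt{d\eta}$, so $d/\eta\le(4d/\varepsilon)^2$. Substituting this inside the logarithm proves the first assertion.

### B.2 From $\eta$ to $G$

Let $c_i$ be the largest $s\in\{1,2,4,\dots\}$ such that $i\in C_s$. By (3), at most $m-|C_{2s}|\le4ks$ indices have $c_i=s$. Therefore
$$\sum_{i\in C_2}1/c_i\le4kJ. \tag{11}$$
Let $m_b=\#\{i\le m:z_i=b\}$. Jensen's inequality gives
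$$G_s\ge\sum_{B\in\mathcal Z_s}\frac1{|B|}\sum_{i,j\in B}\sum_a\left[\frac{f_s(p_i(a))+f_s(p_j(a))}2-f_s\Big(\frac{p_i(a)+p_j(a)}2\Big)\right]. \tag{12}$$
Every bracket is nonnegative, and $|B|\le m_{z_i}$ for $i\in B$.

Fix $i,j\in C_2$ with $z_i=z_j$, and fix a symbol $a$. Write $u=p_i(a)$ and $u'=p_j(a)$, and assume $u\ne u'$. Put $h_{ija}=(\sqrt u-\sqrt{u'})^2$ and $c_{ij}=\min(c_i,c_j)$. Choose the largest power of two $s$ such that
$$s\le\min\{c_{ij},\,2/\max(u,u')\}.$$
Then $s\ge2$, both indices lie in $C_s$, and $s\ge\min\{c_{ij},1/\max(u,u')\}$.

On $[0,2/s]$ we have $f_s''\ge s/(2e^2)$. The bracket in (12) for this $s$ is thus at least $s(u-u')^2/120$. Since $(u-u')^2\ge h_{ija}\max(u,u')\ge h_{ija}^2$,
$$s(u-u')^2\ge\min\{c_{ij}h_{ija}^2,\,h_{ija}\}\ge\frac{h_{ija}^2}{h_{ija}+1/c_{ij}}.$$

Let $A'$ be the sum of $h_{ija}/m_{z_i}$ over all $a$ and all $i,j\in C_2$ with $z_i=z_j$. By (11), the corresponding sum of $1/(c_{ij}m_{z_i})$ is at most $8dkJ$. Summing (12) over $s$ and applying the Cauchy–Schwarz inequality gives
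$$G\ge\frac{A'^2}{120\,(A'+8dkJ)}. \tag{13}$$

It remains to bound $A'$ from below. Let $v_i=\sqrt{p_i}$, and let $\bar v_b$ be the average of the $v_i$ with $z_i=b$. Without the restriction to $C_2$, the sum defining $A'$ becomes
$$A=\sum_b\frac1{m_b}\sum_{i,j:\,z_i=z_j=b}\|v_i-v_j\|^2=2\sum_i\|v_i-\mu_{z_i}\|^2-2\sum_bm_b\|\bar v_b-\mu_b\|^2,$$
where $b$ ranges over the observed values. At most $2k$ indices lie outside $C_2$, and $\|v_i-v_j\|^2\le2$. Hence $A'\ge A-8k$.

The variables $\|v_i-\mu_{z_i}\|^2$ are i.i.d., lie in $[0,2]$, and have mean $\eta$. Their sum is at least $m\eta/2$ except with probability $8/(m\eta)\le0.04$. The sum $\sum_bm_b\|\bar v_b-\mu_b\|^2$ has expectation at most $k$, so it is at most $20k$ except with probability $0.05$. With probability at least $0.9$, therefore, $A'\ge m\eta-48k\ge m\eta/2$. The right side of (13) is increasing in $A'$, which proves the second assertion. ∎

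## Appendix C. Proof of Theorem 7

We construct two random joint tables, $\mathsf A$ and $\mathsf B$, whose samples have almost the same law. Nevertheless, $\mathsf B$ can be obtained from $\mathsf A$ by adding noise to the target, and it has much smaller mutual information.

Let $k$ be large, and put
$$\ell=\lceil\log k\rceil,\quad n=\Big\lfloor\frac{k-2}4\Big\rfloor,\quad D=\Big\lfloor\frac n{\ell^{10}}\Big\rfloor,\quad m=\lceil8D\sqrt n\rceil,\quad\theta=\frac m{8Dn}.$$
Then $m\asymp k^{3/2}/\log^{10}k$ and $1\le n\theta^2\le2$. It suffices to treat this $m$, since a test may ignore observations.

### C.1 Matching moments

Markov's inequality for polynomials states that $\|p'\|_{[0,1]}\le2\ell^2\|p\|_{[0,1]}$ in the supremum norm whenever $\deg p\le\ell$. It implies $\|p''\|_{[0,1]}\le4\ell^4\|p\|_{[0,1]}$. Since $\theta\ell^2\to0$, it also implies $\|p\|_{[0,1]}\le2\|p\|_{[\theta,1]}$.

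By the Hahn–Banach and Riesz theorems, a linear functional on these polynomials is represented by a signed measure whose total variation equals its norm. If the functional vanishes on constants, the positive and negative parts $\sigma_+,\sigma_-$ have the same mass $b$, equal to half the norm. We use this twice.

First represent $p\mapsto\frac12p(0)+\frac12p(2\theta)-p(\theta)$ on $[\theta,1]$. Here $b\le2\theta^2\ell^4\le4\ell^4/n$. The probability measures
$$\pi_{\mathsf A}=\frac{\frac12\delta_0+\frac12\delta_{2\theta}+\sigma_-}{1+b},\qquad\pi_{\mathsf B}=\frac{\delta_\theta+\sigma_+}{1+b}$$
have equal moments up to order $\ell$. We call a draw from the component $\sigma_\pm$ *exceptional*.

Next put $\tau=\ell^{-5}$ and represent $p\mapsto p(\tau)-p(0)-\tau p'(0)$ on $[0,1]$. The parts $\sigma'_\pm$ have mass $b'\le\ell^{-6}$. The probability measures
$$\nu_{\mathsf A}=\frac{\delta_\tau+\sigma'_-}{1+b'},\qquad\nu_{\mathsf B}=\frac{\delta_0+\sigma'_+}{1+b'}$$
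have equal moments of orders $2,\dots,\ell$. The mean of $\nu_{\mathsf A}$ is at least $\ell^{-5}/2$, and the mean of $\nu_{\mathsf B}$ is at most $\ell^{-6}$.

### C.2 The two tables are indistinguishable

Each table has $D$ rows, indexed by the source, and $2n+1$ columns, indexed by the target. Entries are probabilities in units of $1/m$. Table $\mathsf A$ is built from the following independent choices.

- There are $n$ *wide* columns, whose entries are i.i.d. from $\pi_{\mathsf A}$.
- There are $n$ *narrow* columns. With probability $1/2$, such a column is a *point* column: it has a mass drawn from $\nu_{\mathsf A}$, placed in one uniformly random row. Otherwise it has a mass drawn from $\nu_{\mathsf B}$, spread equally over the rows.

A final *slack* column brings every row sum to $m/D=8n\theta$, so that the source is uniform. If a slack entry would be negative, we use a fixed table instead. Table $\mathsf B$ is built independently, with the subscripts $\mathsf A$ and $\mathsf B$ exchanged.

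Each wide entry and each narrow column adds a random signed measure $\zeta$ to the table, by moving mass out of the slack column. It satisfies $\|\zeta\|_1\le2/m$. For $j\le\ell$, the tensor moment $\mathbb E\zeta^{\otimes j}$ is the same in both constructions. For wide entries, and for narrow columns with $j\ge2$, this follows from C.1. For narrow columns with $j=1$, it holds because a point column is spread equally on average.

Change these at most $k^2$ components from $\mathsf A$ to $\mathsf B$ one at a time. At each step, Chernoff's bound shows that the other components use at most $4n\theta$ of each row, except with probability $ke^{-c\ell^4}$. On this event they define a probability table $P_0$ with room for $\zeta$. Expand $\mathbb E(P_0+\zeta)^{\otimes m}$. All terms with at most $\ell$ factors $\zeta$ agree in the two constructions. The step therefore changes the law of the sample by at most
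$$\sum_{j>\ell}\binom mj\Big(\frac2m\Big)^j+ke^{-c\ell^4}\le\sum_{j>\ell}\frac{2^j}{j!}+ke^{-c\ell^4}=o(k^{-2})$$
in total variation. Hence the laws $\bar{\mathsf A}$ and $\bar{\mathsf B}$ of $m$ pairs, averaged over the tables, are within $o(1)$.

### C.3 The tables form a chain with a constant gap

By Chernoff's bound, the slack entries are nonnegative and the following statements hold, with probability $1-o(1)$.

- In $\mathsf A$, the point columns give each row mass at least $\ell^5/8$, the mean being at least $\ell^5/4$. Each wide column has at least $D/3$ zeros and at least $D/3$ entries equal to $2\theta$.
- In $\mathsf B$, the mass from point columns plus the number of exceptional entries is at most $10\ell^4$ in each row, the mean being at most $5\ell^4$.

Condition each table on its own event. The tables remain independent, and $\bar{\mathsf A}$ and $\bar{\mathsf B}$ remain within $o(1)$. Put $\beta=D\ell^5/(8m)$ and $\beta'=10D\ell^4/m$, so that $\beta'/\beta=80/\ell$.

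Let $(x,y)\sim\mathsf A$. A point column identifies $x$. By discarding some of these identifications at random, we can process $y$ into an output that reveals $x$ with probability exactly $\beta$, independently of $x$, and is blank otherwise. Keeping each revelation with probability $\beta'/\beta$ reduces this probability to $\beta'$.

All wide entries of $\mathsf B$ are at least $\theta$. Including the slack column, the column minima of $\mathsf B$ therefore sum to at least $m/D-10\ell^4$. Its conditional laws can thus be written as $(1-\beta')Q+\beta'Q_x$, for probability measures $Q$ and $Q_x$. Draw $z$ from $Q_x$ if $x$ is still revealed, and from $Q$ otherwise. This defines a chain $x-y-z$ with pair marginals $\mathsf A$ and $\mathsf B$.

By data processing, $I(x;z)\le\beta'\log D=o(1)$. The zero entries in the wide columns of $\mathsf A$ have joint probability zero. Under the product of the marginals, their probability is at least
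$$n\cdot\frac{2\theta D}{3m}\cdot\frac13=\frac1{36}.$$
Hence $I(x;y)\ge-\log(1-1/36)\ge1/36$, and the gap is at least $1/40$ for large $k$.

Finally, append one common independent fair bit to $y$ and $z$. This preserves the chain and the gap, and makes $I(y;z\mid x)\ge\log2$. The targets have at most $4n+2\le k$ values, so the prior has the required form. We condition on the added bits from now on.

### C.4 The two kinds of test

A test of the first kind observes $\bar{\mathsf A}\otimes\bar{\mathsf B}$ under the prior and $\bar{\mathsf B}\otimes\bar{\mathsf A}$ under its mirror image. These laws are within $o(1)$, which proves the first case.

For the second case, let $R,R'\in\{0,1\}^m$ record which observations are revealed at the two stages. They are independent of $X_m$. Given $X_m$, the sequence $Y_m-R-R'-Z_m$ is a Markov chain, even after averaging over the independent tables. Each pair $(R_i,R'_i)$ has squared correlation
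$$\frac{\beta'(1-\beta)}{\beta(1-\beta')}\le\frac{80}\ell.$$
The maximal correlation between two vectors formed from independent pairs equals the largest maximal correlation of a single pair (Witsenhausen, 1975). Given $X_m$, any event determined by $Y_m$ and any event determined by $Z_m$ therefore have covariance at most $\varrho=\sqrt{80/\ell}$ in absolute value.

Still given $X_m$, use the quantiles of $S_1$ to partition the real line into at most $2q$ pieces. Each piece is a single point, or an interval of $S_1$-probability at most $1/q$. The event $\{S_1>S_2\}$ contains the event that $S_1$ lies in a higher piece than $S_2$. It is contained in the union of that event with the event that both lie in the same interval piece.

Each of these two bounds is a disjoint union of at most $2q$ rectangles. Under the product of the conditional marginals, their probabilities differ by at most $1/q$. Making $Y_m$ and $Z_m$ conditionally independent given $X_m$ thus changes the rejection probability by at most $1/q+2q\varrho$. This is $o(1)$ for $q=\lceil\varrho^{-1/2}\rceil$.

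The laws $\bar{\mathsf A}$ and $\bar{\mathsf B}$ have the same $X_m$-marginal and are within $o(1)$. At a further cost of $o(1)$, we may therefore draw both $Y_m$ and $Z_m$ independently from $\bar{\mathsf A}(\cdot\mid X_m)$. The same argument applied to the mirror image leads to the same law, which proves the second case. This law is symmetric in $Y_m$ and $Z_m$, so it gives rejection probability at most $1/2$ when $S_1=S_2$. ∎
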